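# Heat Flow and the Limits of Testing the Anisotropic Surface Area of a Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belkin, Narayanan and Niyogi estimate the ratio of surface area to volume of a convex body by counting how often a random step from a uniform point leaves the body. We determine how far this method extends when area is measured in an arbitrary norm. The task is to test whether the ratio is at most 1 or at least $D$, with uniform points and oracle calls at unit cost. For a nested sequence of norms, we prove that some algorithm does this with $D$ and the cost both independent of the dimension if and only if the limiting space embeds isomorphically in $L_p$ for some $1<p\le2$. In that case a $p$-stable heat flow suffices. The lower bound holds for adaptive algorithms with a separation oracle. For the $\ell_1$ norm on $\mathbb R^n$ and a sufficiently large constant $D$, the optimal cost is $(\log n)^{1+o(1)}$.

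## 1 Introduction

The volume $V$ and the surface area $S$ of a convex body $K\subset\mathbb R^n$ are the first two coefficients of the polynomial $\mathrm{vol}(K+tL)$, where $L$ is the Euclidean ball. If $L$ is another symmetric convex body, the linear coefficient is an anisotropic surface area. For the cube $[-1,1]^n$ it is the $\ell_1$ surface area, which is twice the total volume of the projections of $K$ on the coordinate hyperplanes. The randomized algorithm of Dyer, Gritzmann and Hufnagel [4] approximates this coefficient for every $L$, but it needs an oracle for $K+tL$.

Belkin, Narayanan and Niyogi [3] avoided that oracle in the Euclidean case. They take $O(n/\epsilon^3)$ nearly uniform points of $K$, move each by a Gaussian step, and recover $S/V$ to relative error $\epsilon$ from the number that leave. Other laws for the step give other notions of area. This raises two questions. Which areas can heat flow measure with a number of points independent of $n$? Where it fails, can another algorithm succeed?

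We answer both for the threshold version of the problem. For a nested sequence of norms, heat flow achieves a bounded approximation factor with a bounded number of points exactly when the limiting space embeds in some $L_p$ with $1<p\le 2$. For all other sequences, no algorithm achieves this with boundedly many points and adaptive separation queries. In finite dimensions, an algorithm with cost $q$ and factor $D$ yields a heat flow with constant cost and factor $O(Dq^3)$ for every subspace of dimension at most $c\sqrt{n/(Dq^3)}$.

The endpoint $p=1$ is excluded, even though the $\ell_1$ area is an average of projections, as the Euclidean area is. It requires $\Omega(\log n/(D\log\log n))$ points or queries. We match this up to a factor $(\log\log n)^2$ for $10^6\le D\le\ln n$. We also show that in the Euclidean case, for $n\ge3$, no choice of steps improves the factor $\epsilon^{-3}$ of [3].

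The closest earlier theorem is due to Andoni, Krauthgamer and Razenshteyn [2], and it is the model for ours. They prove that a norm has constant-size sketches with constant approximation if and only if it embeds in $\ell_{1-\epsilon}$ with bounded distortion. This is a converse to Indyk's stable sketches [7]. The obstruction here is different: $\ell_1$ has constant-size sketches, and a separation oracle reveals an entire normal vector. Li, Woodruff and Yasuda [10] prove a logarithmic distortion bound for oblivious linear maps that preserve the entrywise $\ell_1$ norm of a matrix. Our $\ell_1$ bound resembles theirs but applies to arbitrary adaptive algorithms.

Dimension-free tests for the Euclidean area of general sets, up to changes of small measure, appear in [9, 13]. Small-time heat content of stable processes is studied in [1]. The lower bounds for volume in [5, 14, 16] allow either uniform points or oracle calls, whereas we allow both.

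### 1.1 Preliminaries

Let $X=(\mathbb R^n,\|\cdot\|)$, and let $L=\{v:\langle a,v\rangle\le\|a\|\text{ for all }a\}$. For a convex body $K$ of volume $V$ with outer unit normal $\nu$, put
$$S(K)=\int_{\partial K}\|\nu\|,\qquad \sigma=\sigma(K)=S(K)/V .$$
Throughout, $U$ is a uniform point of $K$, and $c,C$ are positive absolute constants.

**Definition 1.1.** Let $q\ge1$ and $D>1$. A *$(q,D)$-tester* for $X$ is a randomized algorithm that receives $q$ independent uniform points of an unknown convex body $K$ and makes at most $q$ adaptive calls to a separation oracle for $K$. For every valid oracle, it must accept with probability at least $3/4$ if $\sigma\le1$, and reject with probability at least $3/4$ if $\sigma\ge D$. We call $D$ the *gap*.

A *heat flow test* adds to each point an independent step with a fixed law. It rejects if the number of points that leave $K$ exceeds a fixed threshold.

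**Definition 1.2.** For a finite-dimensional normed space $E$, let $\kappa(E)$ be the infimum of those $M$ for which some random vector $\xi\in E^*$ satisfies
$$\mathbb E|\langle a,\xi\rangle|\le M\quad\text{and}\quad \mathbb E\min(1,|\langle a,\xi\rangle|)\ge\tfrac1{20}\qquad\text{whenever }\|a\|=1 .$$

**Observation 1.1.** The map $a\mapsto\langle a,\xi\rangle$ embeds $E$ in $L_1$ with distortion at most $20M$. If $F$ embeds linearly in $E$ with distortion $d$, then $\kappa(F)\le d\,\kappa(E)$.

For a compact convex set $A\ni0$ with support function $h_A$, let
$$K\ominus A=\{y:y+A\subseteq K\},\qquad H(A)=V^{-1}\int_{\partial K}h_A(\nu).$$
There is a probability measure $m_K$ on the unit sphere of $X$ such that $H(A)=\sigma\int h_A\,dm_K$ for all $A$. In particular $H(tL)=t\sigma$. Write $H(v)$ for $H([0,v])$. Since $\int_{\partial K}\nu=0$,
$$H(v)=\frac\sigma2\int|\langle a,v\rangle|\,dm_K(a).\tag{1}$$

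The next lemma follows from classical facts about erosions (see Matheron [12]).

**Lemma 1.1.** $\;1-e^{-H(A)}\le \mathbb P(U\notin K\ominus A)\le H(A)$.

*Proof.* Suppose first that $K$ is a polytope, and let $g(t)=\mathrm{vol}(K\ominus tA)/V$. The facet with normal $\nu$ moves inward at speed $h_A(\nu)$. So $g$ is continuous, and while it is positive,
$$-g'(t)=V^{-1}\int_{\partial(K\ominus tA)}h_A(\nu).$$
This equals $H(A)$ at $t=0$, and is always at most $H(A)$ by monotonicity of mixed volumes. Hence $g(1)\ge1-H(A)$. By the Brunn–Minkowski inequality $g$ is log-concave, so $g(1)\le e^{-H(A)}$. For general $K$, take polytopes decreasing to $K$. □

## 2 Testing surface area by heat flow

We begin with the easy direction, which combines the estimator of [3] with stable random vectors, used as in [7].

**Proposition 2.1.**

1. *Every $X$ has a heat flow test with $O(1)$ points and gap $100\kappa(X)$.*
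2. *If $X$ embeds in $L_p$ with distortion $d$, where $1<p\le2$, then a test with $p$-stable steps has $O(1)$ points and gap $C_pd$.*
3. *If $X$ is Euclidean and $0<\epsilon<1$, then a test with Gaussian steps has $O(\epsilon^{-3})$ points and gap $1+\epsilon$.*

*Proof.* By Lemma 1.1, (1) and Jensen's inequality, the step $2\delta\xi$ satisfies
$$\int\mathbb E\big(1-e^{-\delta\sigma|\langle a,\xi\rangle|}\big)dm_K\le\mathbb P(U+2\delta\xi\notin K)\le\delta\sigma\int\mathbb E|\langle a,\xi\rangle|\,dm_K .$$

For part 1, take $\xi$ from Definition 1.2 with $M=2\kappa(X)$, and let $\delta=1/(50M)$. The exit probability is at most $1/50$ if $\sigma\le1$. It is at least $1/40$ if $\sigma\ge50M$, because $1-e^{-u}\ge\frac12\min(1,u)$.

For part 2, let $\|a\|\le\|Ta\|_p\le d\|a\|$. Then $\exp(-\|Ta\|_p^p)$ is the characteristic function of a symmetric $p$-stable vector $\xi$. Each $\langle a,\xi\rangle$ is distributed as $\|Ta\|_p$ times a fixed integrable variable. So a multiple of $\xi$ satisfies Definition 1.2 with $M=O_p(d)$, and the argument for part 1 applies.

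For part 3, take a standard Gaussian $\xi$ and $\delta=c\epsilon$. The exit probability is at most $\delta\sqrt{2/\pi}$ if $\sigma\le1$, and at least $(1+\epsilon/2)\delta\sqrt{2/\pi}$ if $\sigma\ge1+\epsilon$. These cases are distinguished by $O(1/(\delta\epsilon^2))$ trials. □

The exponent in part 3 cannot be lowered by changing the steps.

**Proposition 2.2.** *Let $X$ be Euclidean and $n\ge3$. Suppose a tester observes only whether $U_i+v_i\in K$, where each $U_i$ is a fresh uniform point and $v_i$ may depend on earlier answers. Then gap $1+\epsilon$ requires $\Omega(\epsilon^{-3})$ observations.*

*Proof.* Let $n=3$, let $\epsilon$ be small, and put $\beta=3\epsilon$. Let $K$ be a regular tetrahedron with unit edges and barycentric coordinates $\lambda_0,\dots,\lambda_3$. Let $K'=K\cap\{\lambda_0+\lambda_1\ge\beta\}$. The cut changes the volume by $O(\beta^2)$ and lowers the area from $\sqrt3$ by $(\sqrt3-1)\beta+O(\beta^2)$. So $\sigma(K)\ge(1+\epsilon)\sigma(K')$, and after a common rescaling the tester must distinguish the two bodies.

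Let a step $v$ change $\lambda_i$ by $v_i$, and write $x^-=\max(-x,0)$. Put $s=(1-\sum v_i^-)_+$. If $s>0$, then $K\cap(K-v)=\{\lambda_i\ge v_i^-\}$ is a copy of $K$ scaled by $s$. In its coordinates $\lambda_i-v_i^-$, the set $K'\cap(K'-v)$ is obtained by cutting at depth
$$\beta'=\big(\beta+(v_0+v_1)^--v_0^--v_1^-\big)_+\in[\beta-(1-s),\beta].$$
For $s\ge\beta$, the probabilities of staying in $K$ and in $K'$ are therefore
$$g=s^3,\qquad g'=\frac{s^3-3\beta'^2s+2\beta'^3}{1-3\beta^2+2\beta^3}.$$
Thus $|g-g'|\le C\beta\min(\beta s,1-s)$. Treating $s\le1/2$ and $s>1/2$ separately gives $(g-g')^2\le C\beta^3g(1-g)$. For $s<\beta$, both probabilities are at most $2\beta^3$.

For every $v$, the two laws of the answer thus have Hellinger affinity $1-O(\beta^3)$. By induction, the affinity after $q$ answers is at least $1-O(q\beta^3)$, which proves the claim for $n=3$. For $n>3$, take products with a very large cube. This multiplies $g$ and $g'$ by a common factor at most 1, which cannot decrease the affinity. □

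## 3 Overview of the lower bound

From now on the tester is unrestricted. It must notice a family of facets that carries most of the anisotropic area. We arrange that any attempt to cross these facets first crosses many others, which carry little area.

**Step 1.** Find two distributions of normals, a background $\mu$ and a signal $\pi$, such that any short list of directions responds much more to $\mu$ than to a typical draw from $\pi$.

**Step 2.** Take a box with many pairs of facets and tilt a few pairs by vectors drawn from $\mu$. To make $\sigma$ large, tilt further pairs by a single vector drawn from $\pi$.

**Step 3.** Give the side lengths a law for which the likelihood of every transcript is an explicit product. Use it to show that the tester gets past only $O(q)$ units of background, which is too little to expose the signal.

**Step 4.** Show by duality that if the pair in Step 1 does not exist, then a good law for the step of a heat flow does.

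This leads to the following results.

**Theorem 3.1 (Main Theorem).** *Fix a norm on the finitely supported real sequences. Let $X_n$ be its restriction to the first $n$ coordinates, and let $X_\infty$ be the completion. The following are equivalent.*

1. *There are $q,D$ such that every $X_n$ has a $(q,D)$-tester.*
2. *There are $q,D$ and $p\in(1,2]$ such that every $X_n$ has a heat flow test with $p$-stable steps, $q$ points and gap $D$.*
3. *$X_\infty$ is isomorphic to a subspace of $L_p$ for some $p\in(1,2]$.*

**Theorem 3.2.** *Suppose the $n$-dimensional space $X$ has a $(q,D)$-tester. If $E\subseteq X$ has dimension $k$ and $n\ge2^{19}Dq^3k^2$, then $\kappa(E)\le2^{29}Dq^3$. In particular, $E$ has a heat flow test with $O(1)$ points and gap $O(Dq^3)$.*

**Theorem 3.3.** *Let $n\ge16$.*

1. *Every $(q,D)$-tester for $\ell_1^n$ has $Dq\ge c\log n/\log\log n$.*
2. *If $10^6\le D\le\ln n$, then $\ell_1^n$ has a $(q,D)$-tester with $Dq\le C\log n\log\log n$. It uses only membership answers.*
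3. *If $2<p\le\infty$, every $(q,D)$-tester for $\ell_p^n$ has $Dq^3\ge c\,n^{1/6-1/(3p)}$.*

## 4 Construction of the hard bodies

### 4.1 Notation and Preliminaries

Fix a subspace $E\subseteq X$ of dimension $k\ge1$.

**Definition 4.1.** A *ramp* for $v_1,\dots,v_N\in E^*$ is a function on $E$ of the form
$$\varphi(a)=\max_j\big(|\langle a,v_j\rangle|-\theta_j\big)_+,\qquad\theta_j\in[0,\infty].$$
An *$(N,\eta)$-screen* is a pair $(\mu,\pi)$ of probability measures on $\{a\in E:\frac12\le\|a\|\le1\}$ with the following property. For any $v_1,\dots,v_N$ there is a Borel set $G$ with $\pi(G)\ge4/5$ such that
$$\int_G\varphi\,d\pi\le\eta\int\varphi\,d\mu\qquad\text{for every ramp }\varphi\text{ for }v_1,\dots,v_N .$$

Ramps are convex and even, and they vanish at $0$. The rest of this section proves the following.

**Proposition 4.1.** *If $n\ge2^{19}Dq^3k^2$ and $E$ has a $(3q^2,\eta)$-screen with $\eta=2^{-23}/(Dq)$, then $X$ has no $(q,D)$-tester.*

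### 4.2 Construction

Set
$$m=n-k,\qquad\Gamma=2^{12}D,\qquad\alpha=\frac1{64\Gamma q},\qquad w=\frac{q+1}{128\alpha m},\qquad s=8kw .$$
The assumption on $n$ gives $\alpha m\ge q^2k^2$. Since $s\le kq/(8\alpha m)$, we have
$$s\le1/8,\qquad \alpha ms^2\le1/64.\tag{2}$$

Complete a basis of $E$ to a basis of $X$ by vectors $z_1,\dots,z_m$ of norm at most $\alpha w$. Define the cylinder
$$Z=\{y\in\mathbb R^n:\langle a,y\rangle\le4k\|a\|\text{ for all }a\in E\}.$$
A *row* is a triple $(a_i,l_i,r_i)\in E\times(0,\infty)^2$. Given $m$ rows, let
$$K=\{y\in Z:\ -l_i\le\langle z_i+a_i,y\rangle\le r_i\ \text{ for }1\le i\le m\}.$$

The rows are independent. In each, $(l_i,r_i)$ has density proportional to $(l+r)^qe^{-l-r}$. Independently, $a_i$ has one of the following laws $\rho$, where signs are uniform and $b$ is a fresh draw from $\mu$.

* Under $\rho_0$, it is $\pm wb$ with probability $\alpha$, and $0$ otherwise.
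* Under $\rho_a$, where $a\in E$ and $\frac12\le\|a\|\le1$, it is $\pm wb$ with probability $\alpha$, $\pm wa$ with probability $\Gamma\alpha$, and $0$ otherwise.
* Under $\rho_*$, it is $\pm wb$ with probability $\alpha/2$, and $0$ otherwise. This law is used only in the analysis.

The oracle answers a query outside $Z$ by separating it from $Z$ according to a fixed rule. For a query in $Z\setminus K$, it reveals the least index $i$ of a violated row, together with the whole row. This determines a separating facet.

### 4.3 Analysis of the construction

**Lemma 4.1.** *Under $\rho_0$ we have $\mathbb P(\sigma>1)\le1/24$. Under each $\rho_a$ we have $\mathbb P(\sigma<D)\le1/512$.*

*Proof.* Use as coordinates the restriction of $y$ to $E$ and the numbers $\langle z_i+a_i,y\rangle$. The Jacobian does not depend on the $a_i$. In these coordinates $K$ is the product of a ball of radius $4k$ in $E^*$ with $m$ intervals, so
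$$V=\text{const}\cdot\prod_i(l_i+r_i).\tag{3}$$
Passing to $K\ominus tL$ lowers the radius by $t$, and lowers each of $l_i,r_i$ by $t\|z_i+a_i\|$. Lemma 1.1 with $t\to0$ gives
$$\sigma=\frac14+\sum_i\frac{2\|z_i+a_i\|}{l_i+r_i}.$$
The length $l_i+r_i$ has a Gamma law with mean $q+2$, and its reciprocal has mean $1/(q+1)$. Under $\rho_0$ the sum therefore has mean at most $4\alpha wm/(q+1)=1/32$. Markov's inequality gives the first claim.

Under $\rho_a$, each row has $a_i=\pm wa$ and $l_i+r_i\le3(q+1)$ with probability at least $\Gamma\alpha/2$. By Chebyshev's inequality there are at least $\Gamma\alpha m/4$ such rows, except with probability at most $8/(\Gamma\alpha m)\le1/512$. Each has $\|z_i+a_i\|\ge w/4$, and so contributes at least $w/(6(q+1))$. Their total is at least $\Gamma/3072\ge D$. □

Fix the coins of the tester. Its *transcript* $\tau$ consists of the $q$ points $y_1,\dots,y_q$ and the answers. Let $P_0,P_a,P_*$ be its laws under $\rho_0,\rho_a,\rho_*$.

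Let $J$ be the set of revealed rows, so $|J|\le q$. For $i\notin J$, let $Y_i\subset Z$ be the set of points known to satisfy row $i$. It consists of the origin, the points $y_1,\dots,y_q$, and the queries answered "inside" or with an index greater than $i$. Put
$$\operatorname{osc}_i(b)=\max_{y,y'\in Y_i}\langle z_i+b,y-y'\rangle,\qquad W_i(\rho)=\int e^{\operatorname{osc}_i(0)-\operatorname{osc}_i(b)}\rho(db).$$

**Lemma 4.2.** *For each fixed sequence of answer types and indices, the law of the transcript is*
$$g(\tau)\prod_{i\notin J}W_i(\rho)\ \prod_{j\in J}\rho(da_j)\,dl_j\,dr_j\ \,dy_1\cdots dy_q,$$
*where $g\ge0$ does not depend on $\rho$.*

*Proof.* Given the rows, the points have density $V^{-q}$ on $K^q$. By (3), this cancels the factors $(l_i+r_i)^q$ in the law of the rows.

The points, the answer sequence and the revealed rows determine all the queries. They form the actual transcript precisely when they are consistent with one another and each row $i\notin J$ is satisfied on $Y_i$. The latter condition reads
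$$r_i\ge\max_{Y_i}\langle z_i+a_i,y\rangle,\qquad l_i\ge-\min_{Y_i}\langle z_i+a_i,y\rangle .$$
Both bounds are nonnegative because $0\in Y_i$. The integral of $e^{-l_i-r_i}$ over this quadrant is $e^{-\operatorname{osc}_i(a_i)}$. Now integrate over $a_i$ and absorb $e^{-\operatorname{osc}_i(0)}$ in $g$. □

The sets $Y_i$ together contain at most $2q+1$ points. For each unordered pair $y,y'$ of them, restrict $w(y-y')$ to $E$. After padding with zeros, this gives a list $v_1,\dots,v_N$ with $N=3q^2$, which depends only on $\tau$. Put
$$R_i(b)=\tfrac12\sum_\pm e^{\operatorname{osc}_i(0)-\operatorname{osc}_i(\pm wb)}.$$

**Lemma 4.3.** *For each $i\notin J$ there is a ramp $\varphi_i$ for this list such that*
$$1-2\varphi_i(b)\le R_i(b)\le1-\tfrac12\varphi_i(b)+s^2\qquad(b\in E,\ \|b\|\le1).$$

*Proof.* Let $y^+$ and $y^-$ maximize and minimize $\langle z_i,\cdot\rangle$ on $Y_i$. Define the nonnegative functions
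$$\psi^+(b)=\max_{y\in Y_i}\langle z_i+wb,y-y^+\rangle,\qquad\psi^-(b)=\max_{y\in Y_i}\langle z_i+wb,y^--y\rangle .$$
Let $\varphi_i(b)$ be the largest of $\psi^+(b),\psi^+(-b),\psi^-(b),\psi^-(-b)$. This is a ramp, with thresholds $\langle z_i,y^+-y\rangle$ and $\langle z_i,y-y^-\rangle$. Moreover,
$$\operatorname{osc}_i(wb)-\operatorname{osc}_i(0)=w\langle b,y^+-y^-\rangle+\psi^+(b)+\psi^-(b).$$
The linear term cancels on averaging over $\pm b$, so the average lies in $[\varphi_i(b)/2,\,2\varphi_i(b)]$. Since $Y_i\subset Z$, the left side has absolute value at most $s$. Now use $1-u\le e^{-u}\le1-u+u^2$ for $|u|\le1$. □

The next lemma limits what adaptivity can achieve.

**Lemma 4.4.** *With $P_0$-probability at least $15/16$,*
$$\alpha\sum_{i\notin J}\int\varphi_i\,d\mu\le15q.\tag{4}$$

*Proof.* Let $d_i=1-\int R_i\,d\mu$, so that $|d_i|\le1$. Then
$$\frac{W_i(\rho_*)}{W_i(\rho_0)}=\frac{1-\alpha d_i/2}{1-\alpha d_i}\ge(1-\alpha d_i)^{-1/2}\ge e^{\alpha d_i/2}.$$
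Also $\rho_*\ge\rho_0/2$ as measures. By Lemma 4.2,
$$P_*\ge2^{-q}\exp\Big(\frac\alpha2\sum_{i\notin J} d_i\Big)P_0 .$$
Since $P_*$ has mass 1, Markov's inequality gives $\frac\alpha2\sum d_i\le(q+4)\ln2$ with $P_0$-probability at least $15/16$. Lemma 4.3 gives $\int\varphi_i\,d\mu\le2d_i+2s^2$. By (2), the left side of (4) is then at most $4(q+4)\ln2+1/32\le15q$. □

*Proof of Proposition 4.1.* We have $W_i(\rho_a)=W_i(\rho_0)-\Gamma\alpha(1-R_i(a))$ and $W_i(\rho_0)\ge1/2$. So Lemma 4.3 gives
$$W_i(\rho_a)/W_i(\rho_0)\ge\big(1-4\Gamma\alpha\varphi_i(a)\big)_+ .$$
Also $\rho_a\ge(1-2\Gamma\alpha)\rho_0$ as measures, and $2\Gamma\alpha q=1/32$. By Lemma 4.2,
$$P_a\ge\Big(1-\frac1{32}-4\Gamma\alpha\sum_{i\notin J}\varphi_i(a)\Big)_+P_0 .$$

Fix a transcript satisfying (4), and let $G$ be the set that the screen assigns to its list $v_1,\dots,v_N$. The same $G$ serves all the ramps $\varphi_i$. Integrating only over $G$ shows that the $\pi$-average of the factor above is at least
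$$\frac45-\frac1{32}-60\,\Gamma\eta q\ge\frac45-\frac1{16}.$$
By Lemma 4.4, the total variation distance between $P_0$ and $\int P_a\,d\pi(a)$ is at most $1-\frac{15}{16}\cdot\frac{59}{80}<\frac13$. This holds for every value of the coins.

By Lemma 4.1, however, the acceptance probabilities of a $(q,D)$-tester under these two laws differ by at least $\frac12-\frac1{24}-\frac1{512}>0.45$. This is a contradiction. □

## 5 Proof of the main theorem

We need two sources of screens. Proposition 5.1 produces one whenever $\kappa(E)$ is large, and Proposition 5.2 constructs one explicitly in $\ell_1^k$. In both, write $h(v)=\int|\langle b,v\rangle|\,d\mu(b)$.

**Observation 5.1.** Let $0<\eta\le1$. If $|\langle a,v_j\rangle|\le\eta h(v_j)$ for all $j$, then $\varphi(a)\le\eta\int\varphi\,d\mu$ for every ramp. Indeed, by Jensen's inequality,
$$(\eta h(v_j)-\theta_j)_+\le\eta\,(h(v_j)-\theta_j)_+\le\eta\int\varphi\,d\mu .$$

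**Proposition 5.1.** *If $0<\eta\le1$ and $\kappa(E)>20N/\eta$, then $E$ has an $(N,\eta)$-screen.*

*Proof.* Let $\lambda=\eta/(20N)$. For a finitely supported random vector $\xi\in E^*$ and probability measures $\mu,\pi$ on the unit sphere of $E$, put
$$\Phi=\int\mathbb E\min(1,|\langle a,\xi\rangle|)\,d\pi(a)-\lambda\int\mathbb E|\langle b,\xi\rangle|\,d\mu(b).$$
This is affine in the law of $\xi$. It is also affine and weakly continuous in $(\mu,\pi)$, which ranges over a compact convex set. The minimax theorem [6] therefore gives $\min_{\mu,\pi}\sup_\xi\Phi=\sup_\xi\min_{\mu,\pi}\Phi$.

If this value exceeded $1/20$, some $\xi$ would satisfy Definition 1.2 with $M=1/\lambda$, contrary to the hypothesis. So there are $\mu,\pi$ with
$$\int\min(1,|\langle a,x\rangle|)\,d\pi(a)\le\tfrac1{20}+\lambda h(x)\qquad\text{for all }x\in E^*.\tag{5}$$

Given $v_1,\dots,v_N$ and $\delta>0$, take independent uniform signs $\varepsilon_j$ and put
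$$x=\sum_j\frac{\varepsilon_jv_j}{\eta(h(v_j)+\delta)}.$$
Then $h(x)\le N/\eta$, so the right side of (5) is at most $1/10$. If $|\langle a,v_j\rangle|>\eta(h(v_j)+\delta)$ for some $j$, then $|\langle a,x\rangle|\ge1$ with probability at least $1/2$. The set of such $a$ thus has $\pi$-measure at most $1/5$.

Letting $\delta\to0$, we find that $G=\{a:|\langle a,v_j\rangle|\le\eta h(v_j)\text{ for all }j\}$ has $\pi(G)\ge4/5$. Observation 5.1 completes the proof. □

**Proposition 5.2.** *Let $0<\eta\le1$, $T=\lceil10N/\eta^2\rceil$, $\Lambda=\lceil1/\eta\rceil$ and $k=T^{2\Lambda}$. Then $\ell_1^k$ has an $(N,\eta)$-screen.*

*Proof.* Let $\mu$ be uniform on the coordinate vectors $e_i$, so that $h(v)=\|v\|_1/k$. To draw from $\pi$, choose a level $u$ uniformly in $\{1,\dots,\Lambda\}$ and put $t=T^{2u}$. Choose a uniform $t$-element set $I$ of coordinates and independent signs, and let
$$a=\frac1{2t}\sum_{i\in I}\varepsilon_ie_i .$$

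We split the coordinates into three ranges, as is usual for subsampling sketches (see [10]). Given $v_1,\dots,v_N$, sort the coordinates of each $v_j$ by decreasing absolute value. Let $\operatorname{rank}(i)$ be the earliest position of $i$ in these $N$ orders. At most $Nr$ coordinates have rank at most $r$, and
$$|v_j(i)|\le kh(v_j)/\operatorname{rank}(i)\qquad\text{for all }i,j .$$
At level $u$, call $i$ *heavy* if $\operatorname{rank}(i)\le k/(tT)$, and *light* if $\operatorname{rank}(i)>kT/t$. Let $M_u$ be the set of remaining coordinates. The sets $M_u$ are pairwise disjoint.

Let $a'$ and $a''$ be the restrictions of $2a$ to $M_u$ and to the light coordinates. The set $I$ contains a heavy coordinate with probability at most $N/T\le1/10$. Light coordinates satisfy $|v_j(i)|\le t\,h(v_j)/T$, so
$$\mathbb E\big[\langle a'',v_j\rangle^2\mid u\big]=\frac1{tk}\sum_{i\text{ light}}v_j(i)^2\le\frac{h(v_j)^2}T .$$
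Hence $|\langle a'',v_j\rangle|\le\eta h(v_j)$ for all $j$, except with probability at most $N/(T\eta^2)\le1/10$. Let $G$ be the event that this holds and that $I$ has no heavy coordinate. It is determined by $a$, and $\pi(G)\ge4/5$.

Let $\varphi$ be a ramp. On $G$, convexity gives $\varphi(a)\le\frac12\varphi(a')+\frac12\varphi(a'')$, and Observation 5.1 gives $\varphi(a'')\le\eta\int\varphi\,d\mu$. Convexity also gives $\varphi(a')\le t^{-1}\sum_{i\in I\cap M_u}\varphi(e_i)$. Therefore
$$\mathbb E\varphi(a')\le\frac1\Lambda\sum_u\frac1k\sum_{i\in M_u}\varphi(e_i)\le\eta\int\varphi\,d\mu .$$
Averaging the two bounds proves the proposition. □

In the proofs that follow, $N=3q^2$ and $\eta=2^{-23}/(Dq)$.

*Proof of Theorem 3.2.* By Proposition 4.1, $E$ has no $(N,\eta)$-screen. By Proposition 5.1, $\kappa(E)\le20N/\eta\le2^{29}Dq^3$. The last assertion follows from Proposition 2.1. □

*Proof of Theorem 3.3, parts 1 and 3.* The dimension $k$ in Proposition 5.2 is at most $(2Dq)^{CDq}$. If $\ell_1^n$ has a $(q,D)$-tester, Proposition 4.1 forces $n<2^{19}Dq^3k^2$. Thus $\log n\le CDq\log(2Dq)$, which gives part 1.

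For part 3, let $\xi$ and $M$ satisfy Definition 1.2 for $\ell_p^k$, and let $\varepsilon$ be a uniform sign vector. By Khintchine's inequality,
$$Mk^{1/p}\ge\mathbb E|\langle\varepsilon,\xi\rangle|\ge c\,\mathbb E\|\xi\|_2\ge c\,\mathbb E\|\xi\|_1/\sqrt k\ge c\sqrt k/20 .$$
Take $k=\lceil n^{1/3}\rceil$. If the dimension condition of Theorem 3.2 fails, then $Dq^3\ge cn^{1/3}$. If it holds, then $Dq^3\ge ck^{1/2-1/p}$. □

The main theorem also uses two classical facts.

* If a Banach space is the closure of an increasing sequence of finite-dimensional subspaces that embed in $L_1$ with uniformly bounded distortion, then it is isomorphic to a subspace of $L_1$ [11].
* A closed subspace of $L_1$ that contains no isomorphic copy of $\ell_1$ is reflexive [8]. Every reflexive subspace of $L_1$ is isomorphic to a subspace of $L_p$ for some $1<p\le2$ (Rosenthal [15]).

*Proof of Theorem 3.1.* Proposition 2.1 shows that 3 implies 2, and 2 trivially implies 1.

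Assume 1. Theorem 3.2, applied with $n$ large, gives $\kappa(X_k)\le2^{29}Dq^3$ for every $k$. By Observation 1.1 and the first fact, $X_\infty$ embeds in $L_1$.

Suppose $X_\infty$ contained an isomorphic copy of $\ell_1$. After a small perturbation, every $\ell_1^k$ would embed in some $X_n$ with distortion independent of $k$. Then $\kappa(\ell_1^k)$ would be bounded. Proposition 2.1 would give testers for all $\ell_1^k$ with bounded cost and gap, contradicting part 1 of Theorem 3.3. So $X_\infty$ contains no copy of $\ell_1$, and the second fact gives 3. □

## 6 Algorithm to test the $\ell_1$ surface area

It remains to prove part 2 of Theorem 3.3. Let $M=\lceil\ln n\rceil$ and $\delta=1/(100M^2)$. Let $\xi$ have independent standard Cauchy coordinates, so that $\langle a,\xi\rangle$ is standard Cauchy whenever $\|a\|_1=1$. One trial is as follows.

**Step 1.** Draw $U$ and two independent copies $v,v'$ of $\delta\xi$.

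**Step 2.** If $U+Mv\in K$, stop. Otherwise record an *exit*.

**Step 3.** Find by bisection the largest integer $i<M$ with $U+iv\in K$. If $U+iv+v'\notin K$, record a *hit*.

A trial uses $O(\log M)$ membership calls. Let $p_e$ and $p_h$ be the probabilities of an exit and of a hit. Changing variables from $U$ to $U+iv$ gives
$$p_h=\sum_{i=0}^{M-1}\mathbb P(U-iv\in K,\ U+v\notin K,\ U+v'\notin K).\tag{6}$$

**Lemma 6.1.** *If $\sigma\le1$, then $p_e\le1/8$ and $p_h\le7M\delta$.*

*Proof.* By (1), $H$ is a seminorm with $\sum_jH(e_j)=\sigma/2$. So for $0<t\le1$ there are $t_j\ge0$ with sum $t$ such that
$$\min(1,H(t\xi))\le\sum_j\min(1,t_j|\xi_j|).$$
The terms are independent. Since $\mathbb P(|\xi_j|>u)\le1/u$, the $j$th term has mean at most $t_j\ln(e/t_j)$ and second moment at most $2t_j$. Hence
$$\mathbb E\min(1,H(t\xi))\le t\ln\frac{en}t,\qquad\mathbb E\min(1,H(t\xi))^2\le2t+t^2\ln^2\frac{en}t .$$
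With $t=M\delta$, the first bound and Lemma 1.1 give $p_e\le1/8$. With $t=\delta$, the second bound is at most $3\delta$.

Now fix $v,v'$ and let $A=\mathrm{conv}(0,v,v')$. Inclusion–exclusion and Lemma 1.1 give
$$\begin{aligned}\mathbb P(U+v\notin K,\,U+v'\notin K)&\le H(v)+H(v')-H(A)+\tfrac12H(A)^2\\&\le\sigma\int\min(\langle a,v\rangle_+,\langle a,v'\rangle_+)\,dm_K+H(v)^2+H(v')^2 .\end{aligned}$$
The left side is a probability, so both squares may be truncated at 1. The first term has expectation $\sigma\delta\int_0^\infty\mathbb P(\xi_1>u)^2\,du\le\delta$. Each term of (6) is therefore at most $7\delta$. □

**Lemma 6.2.** *If $\sigma\ge D$, $D\le M$ and $p_e\le1/4$, then $p_h\ge DM\delta/40000$.*

*Proof.* Let $K_v=K\cap(K+Mv)$. By Markov's inequality, $\mathrm{vol}\,K_v\ge V/2$ with probability at least $1/2$. For such $v$, apply Lemma 1.1 to both bodies with $t=2/\sigma$:
$$\mathrm{vol}\,K_v-tS(K_v)\le\mathrm{vol}(K_v\ominus tL)\le\mathrm{vol}(K\ominus tL)\le e^{-2}V .$$
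Hence $S(K_v)\ge\sigma V/6$. Let $r=\min(\delta/100,1/\sigma)$. By Lemma 1.1 again, the shell $K_v\setminus(K_v\ominus rL)$ has volume at least $\frac12\min(V/2,\,r\sigma V/6)=r\sigma V/12$.

Let $\Sigma=K\setminus(K\ominus rL)$. The shell is covered by $\Sigma\cap(K+Mv)$ and $K\cap(\Sigma+Mv)$. These have equal expected volume, because the law of $v$ is symmetric. Thus
$$\mathbb P(U\in\Sigma,\ U-Mv\in K)\ge r\sigma/48,$$
while $\mathbb P(U\in\Sigma)\le r\sigma$.

For $U\in\Sigma$, choose measurably a unit vector $a$ with $h_K(a)<\langle a,U\rangle+r$. Every step $u$ with $\langle a,u\rangle\ge r$ takes $U$ out of $K$. In particular, $\langle a,v\rangle\le-r$ is incompatible with $U-Mv\in K$. Also, given $U$, the event $|\langle a,v\rangle|<r$ has probability at most $1/100$. Therefore
$$\mathbb P(U\in\Sigma,\ U-Mv\in K,\ \langle a,v\rangle\ge r)\ge r\sigma/48-r\sigma/100\ge r\sigma/100 .$$
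Given $U$ and $v$, we have $\langle a,v'\rangle\ge r$ with probability at least $1/4$. By convexity, each term of (6) is then at least $r\sigma/400\ge D\delta/40000$. □

*Proof of Theorem 3.3, part 2.* Let $p_0=DM\delta/40000$, which is at least $25M\delta$. Run $\lceil C/p_0\rceil=O(M/D)$ trials. Reject if the frequency of exits exceeds $3/16$ or the frequency of hits exceeds $p_0/2$. By the two lemmas and Chebyshev's inequality, the answer is correct with probability at least $3/4$. The total cost is $O(M\log M/D)$. □

## 7 Concluding Remarks

For nested sequences of norms, heat flow with stable steps covers every case in which the ratio of area to volume can be tested with bounded cost and gap. Adaptivity and separating hyperplanes add no further cases. These results count uniform points at unit cost, and they do not concern the cost of producing the points or of estimating $V$.

Theorem 3.2 controls only subspaces of dimension $O(\sqrt{n/(Dq^3)})$, because the construction uses the remaining dimensions for its rows. We do not know whether $\kappa(X)$ itself is bounded in terms of $q$ and $D$. The factor $(\log\log n)^2$ between the bounds for $\ell_1$, and the correct exponent for $\ell_p$ with $p>2$, also remain open.
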